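\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\crit}[1]{\mathcal{A}^{(#1)}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Thiele Rules on Elections with More Than Two Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thiele rules, such as Proportional Approval Voting (PAV), are hard to compute in general. On the \emph{linearly consistent} (LC) domain, however, their standard linear program (LP) is exact, because an LC election without dominated candidates is an interval election. The LC elections are precisely those in which candidates are graded on two criteria and each voter sets a pass mark for each criterion. We ask what domination achieves when there are $d$ criteria.

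The answer is that it removes exactly one criterion. For every fixed $d\ge3$, committee size $k$, and Thiele weights in $[0,1]$, we show that the worst-case additive integrality gap per voter is $\Theta(\log^{d-2}k)$. This compares with $0$ for two criteria and $\Theta(\sqrt k)$ for unrestricted elections. The upper bound allows personalized weights, and a randomized rounding algorithm attains it when the grades are given. The lower bound holds even if all voters have the same weights.

For three criteria, we also show that every Thiele rule other than approval voting is NP-hard to compute, and that all Thiele rules admit a polynomial-time approximation scheme. The scheme needs only the ballots and the weights, and it applies to two-dimensional Euclidean elections as well.
\end{abstract}

\section{Introduction}\label{sec:intro}

In approval-based committee voting, each voter names the candidates she finds acceptable, and $k$ candidates are then chosen \cite{LS23}. A \emph{Thiele rule} makes this choice by maximizing a sum of voter scores, each of which is a concave function of the number of approved committee members. The best-known examples are the Chamberlin--Courant rule (CC) and Proportional Approval Voting (PAV). On unrestricted elections, these rules are hard even to approximate. For PAV, the best ratio achievable in polynomial time is $0.7965\ldots$ unless $\mathrm{P}=\mathrm{NP}$ \cite{DMMS20,BFF21}.

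Structured ballots change the picture. Peters \cite{Pet18} showed that a natural LP relaxation is integral on \emph{candidate interval} (CI) elections, where all ballots are intervals of one candidate order. Avramidis, Lassota, Schmidt-Kraepelin and Vetta \cite{ALSV26} proved that this LP remains exact on the larger \emph{linearly consistent} (LC) domain. They move fractional weight from dominated candidates to those dominating them, and observe that the candidates left fractional form a CI election.

They also describe LC elections geometrically: voters and candidates are intervals, and a voter approves the candidates she contains. Containment amounts to two comparisons, one for each endpoint. An LC voter therefore applies two threshold tests, and nothing in this description singles out the number two. A voter may, for instance, also require a minimum level of experience. This leads to our question: \emph{what is domination worth when voters apply $d$ tests, and how far is the LP from being exact?}

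\paragraph{Our Contribution.}
Our main result answers this question up to constant factors, for every fixed $d\ge3$. For weights in $[0,1]$, the largest possible difference between the LP value and the optimal score is $\Theta(\log^{d-2}k)$ per voter. The bound does not depend on the number of candidates.

Section~\ref{sec:upper} proves the upper bound. Its key step is an identity showing that, among mutually undominated candidates, every ballot is a signed sum of sets that each involve at most $d-1$ criteria. For $d=2$, this is the interval property used in \cite{ALSV26}. The identity yields a rounding algorithm that uses the candidates' grades but neither the ballots nor the Thiele weights. Each voter loses $O(\log^{d-2}k)$ representatives in expectation.

Section~\ref{sec:lower} shows that domination achieves no more than this: one additional criterion suffices to give all candidates the same number of supporters, after which any gain for one voter is a loss for another. This gives the matching lower bound. It also gives a tight bound for PAV on fractional committees that provide every voter with at least $k/4$ representatives.

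Section~\ref{sec:three} studies the first case beyond LC. With three criteria, every Thiele rule with non-constant weights is NP-hard to compute, but there is a polynomial-time approximation scheme (PTAS), even for personalized weights. The PTAS also covers two-dimensional Euclidean elections, for which Godziszewski et al.\ \cite{GBSF21} established NP-hardness.

\paragraph{Further Related Work.}
Manurangsi and Sornat \cite{MS26} solved the voter interval case independently of \cite{ALSV26}, and the interval property of undominated candidates goes back to Dong et al.\ \cite{Dong25}. Avramidis, de Berg and Schmidt-Kraepelin \cite{ABS26} used this property to round fractional committees so that every voter loses less than one representative. All of these works rely on intervals of a single order, which no longer suffice with three criteria.

Our gap bounds use tools developed for Tusn\'ady's problem, which asks for the discrepancy of axis-parallel boxes; see \cite{Wen26,Lei26} for the latest results. From Nikolov \cite{Nik17} we take the idea of treating one coordinate by prefix sums and the others by dyadic intervals. Rounding bit by bit and the volume argument are due to Lov\'asz, Spencer and Vesztergombi \cite{LSV86}, and our determinant estimate follows Matou\v{s}ek, Nikolov and Talwar \cite{MNT20}. Discrepancy penalizes deviations in both directions, and applying these tools directly gives a loss of order $\log^{d-1}k$. A voter only minds receiving too little. What is new here is the pair of reductions showing that this asymmetry is worth exactly one dimension.

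Our PTAS builds on the planar local search analysis of Mustafa and Ray \cite{MR10}. The closest earlier result is the PTAS of Chaplick et al.\ \cite{CDRS18} for maximum coverage, that is, for CC; see \cite{BCM26} for a recent overview. Under a general Thiele rule, a voter may value arbitrarily many representatives. We handle this by running the search on a smoothed objective, which makes it non-oblivious in the sense of \cite{FW14}.

\section{Preliminaries}\label{sec:prelim}

An election has voters $[n]$, candidates $[m]$ and a committee size $k\le m$. Voter $i$ approves the set $C_i\subseteq[m]$, candidate $j$ has supporters $N_j=\{i: j\in C_i\}$, and $A$ denotes the $n\times m$ approval matrix. A \emph{committee} is a set $W$ of $k$ candidates. A \emph{fractional committee} is a vector $x\in[0,1]^m$ with sum $k$. The \emph{representation} of voter $i$ is $r_i(x)=\sum_{j\in C_i}x_j$, and $r_i(W)=|C_i\cap W|$. We write $a^+=\max(a,0)$, $a^-=\max(-a,0)$, and $\|X\|_\rho=(\E|X|^\rho)^{1/\rho}$ for a random variable $X$.

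\paragraph{Restricted Domains.}
The class $\crit d$ of \emph{$d$-criteria} matrices consists of all $A$ for which there are \emph{grades} $p_j\in\R^d$ and \emph{thresholds} $q_i\in\R^d$ such that
\[
j\in C_i\iff p_j\ge q_i\ \text{ in every coordinate.}
\]
These are the matrices of Ferrers dimension at most $d$. Mapping an interval $[a,b]$ to the point $(a,-b)$ shows that $\crit2$ is the class of interval containment matrices, which is the LC domain \cite{ALSV26}.

Sorting the candidates by each criterion, with ties broken arbitrarily, gives $d$ linear orders. Every ballot is an intersection of $d$ top segments, one from each order. We say that $j$ \emph{outranks} $j'$ if $j$ is above $j'$ in all $d$ orders; this implies $N_{j'}\subseteq N_j$. An \emph{antichain} is a set of candidates none of which outranks another. Throughout, $d$ is fixed and hidden constants may depend on it.

\paragraph{Thiele Rules.}
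Each voter $i$ has weights $w^i_1\ge\dots\ge w^i_k\ge0$. Let $f_i:[0,k]\to\R$ be the continuous function with $f_i(0)=0$ and slope $w^i_\ell$ on $[\ell-1,\ell]$. The \emph{score} of a fractional or integral committee $x$ is $f(x)=\sum_i f_i(r_i(x))$. In a classical Thiele rule, all voters have the same weights. Approval voting has constant weights, PAV has $w_\ell=1/\ell$, and \emph{$\tau$-truncated approval voting} has $f_i(r)=\min(r,\tau)$. The case $\tau=1$ is CC.

\paragraph{The Integrality Gap.}
Let $\OPT$ and $\LP$ be the maximum scores of a committee and of a fractional committee, respectively. The latter is the value of the standard relaxation used in \cite{Pet18,ALSV26}. We define
\[
\gap_d(k)=\sup\ \frac{\LP-\OPT}{n},
\]
where the supremum ranges over all instances with $A\in\crit d$, committee size $k$, and weights in $[0,1]$.

Without a domain restriction, this quantity is $\Theta(\sqrt k)$. Indeed, negatively correlated rounding gives each voter variance at most $k$. Conversely, take $2k$ candidates and one voter for each $k$-subset. The uniform fractional committee gives everyone representation $k/2$, whereas under any committee the representation of a random voter is hypergeometric. Thus $\lceil k/2\rceil$-truncated approval voting loses $\Omega(\sqrt k)$ per voter.

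\section{A Rounding Algorithm for the \texorpdfstring{$d$}{d}-Criteria Domain}\label{sec:upper}

The result of \cite{ALSV26} says that $\gap_2(k)=0$. Our main result determines the gap for every larger number of criteria.

\begin{theorem}\label{thm:main}
For every fixed $d\ge3$, we have $\gap_d(k)=\Theta(\log^{d-2}k)$ as $k\to\infty$. The lower bound already holds for $\lceil k/3\rceil$-truncated approval voting.
\end{theorem}

The upper bound is a consequence of the following statement, which does not mention weights.

\begin{theorem}\label{thm:round}
Let $d\ge2$ be fixed, $A\in\crit d$ and $k\ge2$. Given the grades and a fractional committee $x$, Algorithm~\ref{alg:round} produces a fractional committee $x'$ with $r_i(x')\ge r_i(x)$ for all $i$, and a random committee $W$ with $\Pr[j\in W]=x'_j$ for all $j$, such that
\begin{enumerate}
\item[(i)] $\|r_i(W)-r_i(x')\|_\rho=O(\sqrt\rho\,\log^{d-2}k)$ for every voter $i$ and every $\rho\ge2$, and
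\item[(ii)] $\E\max_i|r_i(W)-r_i(x')|=O(\log^{d-3/2}k)$.
\end{enumerate}
\end{theorem}

The proof has two ingredients. The first is the identity that removes a criterion.

\begin{lemma}\label{lem:key}
Let $d\ge2$, let $P$ be an antichain in a $d$-criteria election, and let $i$ be a voter. Let $\chi_t(j)\in\{0,1\}$ indicate whether $j$ meets her threshold on criterion $t$. Then there is an interval $I\subseteq P$ of the first order, restricted to $P$, such that
\begin{equation}\label{eq:key}
\one[j\in C_i]=\one[j\in I]\sum_{S\subsetneq\{2,\dots,d\}}(-1)^{d-|S|}\prod_{t\in S}\chi_t(j)\qquad\text{for all }j\in P.
\end{equation}
\end{lemma}

\begin{proof}
Let $I$ be the smallest interval containing $C_i\cap P$, possibly empty. Outside $I$, both sides vanish. Now let $j\in I$. Then $j$ meets the first threshold, so $\one[j\in C_i]=\prod_{t\ge2}\chi_t(j)$. The top candidate of $I$ is approved. If $j$ failed all the thresholds $2,\dots,d$, that candidate would outrank $j$. Hence $\prod_{t\ge2}(1-\chi_t(j))=0$. Expanding this product and solving for the term $\prod_{t\ge2}\chi_t(j)$ gives \eqref{eq:key}.
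\end{proof}

For $d=2$, the sum in \eqref{eq:key} equals $1$, so the lemma says that antichains are CI. The second ingredient is a vector balancing theorem. The existence statement is due to Kulkarni, Reis and Rothvoss, and the efficient sampler is due to Aden-Ali.

\begin{theorem}[\cite{KRR24,Ade26}]\label{thm:signs}
There is an absolute constant $c$ with the following property. For any vectors $v_1,\dots,v_T$ of Euclidean length at most $1$, there are random signs $\xi_1,\dots,\xi_T\in\{-1,1\}$ such that, for all $h\le T$, all $\rho\ge2$ and all unit vectors $\theta$,
\[
\bigl\|\langle\theta,\xi_1v_1+\dots+\xi_hv_h\rangle\bigr\|_\rho\le c\sqrt\rho .
\]
The signs can be sampled in linear time, with real arithmetic and random sampling at unit cost.
\end{theorem}

By multiplying all signs by one independent fair sign, we may assume that $\E\xi_h=0$ for all $h$.

\begin{algorithm}[h]
\caption{Rounding on the $d$-Criteria Domain}\label{alg:round}
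\begin{algorithmic}[1]
\Require The $d$ candidate orders and a fractional committee $x$
\Ensure A committee $W$
\While{some $j$ outranks some $j'$, and $x_j,x_{j'}\in(0,1)$}
\State Transfer $\min(1-x_j,x_{j'})$ from $x_{j'}$ to $x_j$
\EndWhile
\State Let $K$ be the power of two with $k^d\le K<2k^d$
\State Round $x$ to multiples of $1/K$ as in Claim~\ref{cl:grid}\label{line:grid}
\For{$s=\log_2K,\dots,1$}
\State Round $x$ to multiples of $2^{-(s-1)}$ as in Claim~\ref{cl:bit}
\EndFor
\State \Return $W=\{j:x_j=1\}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
The while loop is a version of the shifting step of \cite{ALSV26}. Each transfer makes one more entry integral and lowers nobody's representation. Let $x'$ be the resulting vector and let $P'$ be its set of fractional candidates. Then $P'$ is an antichain, and its total mass is an integer that is at most $k$. Integral entries will never be changed again.

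We first remove the dependence on the number of candidates.

\begin{claim}\label{cl:grid}
One can sample a fractional committee $x''$ with $\E x''=x'$ whose entries are multiples of $1/K$, such that always $|r_i(x'')-r_i(x')|\le2d+1$ for all $i$.
\end{claim}

\begin{proof}[Proof of Claim]
For each order, label every $j\in P'$ with the integer part of the total mass of the members of $P'$ below $j$. This divides $P'$ into at most $k$ intervals of that order, called \emph{slabs}, each of mass less than $2$. A \emph{cell} is an intersection of $d$ slabs, one for each order. There are at most $k^d\le K$ cells.

List $P'$ cell by cell, and let $X_h$ be the mass of the first $h$ candidates in the list. We apply systematic rounding \cite{Mad49}: draw $U$ uniformly from $[0,1)$ and give the $h$-th candidate the value
\[
\bigl(\lfloor KX_h+U\rfloor-\lfloor KX_{h-1}+U\rfloor\bigr)/K\in[0,1].
\]
This preserves expectations and the total mass, and it changes the mass of each cell by less than $1/K$.

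Each threshold of a voter splits at most one slab. Hence the cells that her ballot contains only partly have total $x'$-mass at most $2d$. Such a cell changes her representation by at most its $x'$-mass plus $1/K$, and any other cell changes it by at most $1/K$.
\end{proof}

We condition on $x''$ from now on. Let $P\subseteq P'$ be its set of fractional candidates, which we may assume to be nonempty. Then $M=|P|\le kK<2k^{d+1}$. Put $L=\lceil\log_2M\rceil+1$ and $\Lambda=2^{d-1}L^{d-2}=O(\log^{d-2}k)$.

\begin{claim}\label{cl:vectors}
There are $0/1$ vectors $\phi_j$ for $j\in P$, which depend only on the orders, and vectors $\theta_i$ for $i\in[n]$, all of Euclidean length at most $\sqrt\Lambda$, such that
\[
\one[j\in C_i]=\one[j\in I_i]\,\langle\theta_i,\phi_j\rangle\qquad\text{for all }j\in P,
\]
where $I_i$ is an interval of the first order on $P$.
\end{claim}

\begin{proof}[Proof of Claim]
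In each order, number $P$ from the top, and consider the dyadic intervals of lengths $1,2,\dots,2^{L-1}$. Each candidate lies in $L$ of them, and each top segment is a disjoint union of at most $L$ of them. A \emph{box} consists of a set $S\subsetneq\{2,\dots,d\}$ and one dyadic interval for each order in $S$. Let $\phi_j$ indicate the boxes all of whose intervals contain $j$. Since $|S|\le d-2$, there are at most $\Lambda$ such boxes. Each product in \eqref{eq:key} is a sum of at most $L^{|S|}$ indicators of boxes with index set $S$. The sum in \eqref{eq:key} therefore equals $\langle\theta_i,\phi_j\rangle$ for a vector $\theta_i$ with at most $\Lambda$ nonzero entries, each of which is $\pm1$.
\end{proof}

\begin{claim}\label{cl:bit}
Let $s\ge1$, and let $y$ be a fractional committee whose entries are multiples of $2^{-s}$ and are integral outside $P$. One can sample a fractional committee $\tilde y$ with $\E\tilde y=y$ whose entries are multiples of $2^{-(s-1)}$, such that $\|r_i(\tilde y)-r_i(y)\|_\rho\le2^{-s}(2+3c\sqrt\rho\,\Lambda)$ for all $i$ and all $\rho\ge2$.
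\end{claim}

\begin{proof}[Proof of Claim]
Since $2^sk$ is even, the number of candidates $j$ for which $2^sy_j$ is odd is even. List them along the first order as $a_1,b_1,a_2,b_2,\dots$, and apply Theorem~\ref{thm:signs} to the vectors $v_h=(\phi_{a_h}-\phi_{b_h})/\sqrt{2\Lambda}$. Add $2^{-s}\xi_h$ to $y_{a_h}$ and subtract it from $y_{b_h}$. The result $\tilde y$ is a fractional committee with the required entries and expectation.

The pairs inside $I_i$ are consecutive, and at most two pairs have exactly one member in $I_i$. By Claim~\ref{cl:vectors}, the quantity $2^s(r_i(\tilde y)-r_i(y))$ is therefore within $2$ of $\sqrt{2\Lambda}\,\langle\theta_i,Y-Y'\rangle$, where $Y$ and $Y'$ are two prefix sums of the sequence $(\xi_hv_h)$. The $\rho$-norm of this expression is at most $\sqrt{2\Lambda}\cdot\sqrt\Lambda\cdot2c\sqrt\rho\le3c\sqrt\rho\,\Lambda$.
\end{proof}

We apply Claim~\ref{cl:bit} in each iteration of the for loop, conditionally on the earlier iterations. The triangle inequality gives
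\begin{equation}\label{eq:moment}
\|r_i(W)-r_i(x'')\|_\rho\le2+3c\sqrt\rho\,\Lambda .
\end{equation}
Together with Claim~\ref{cl:grid}, this proves (i) and the statement about marginals. For (ii), note that $r_i(W)-r_i(x'')$ depends on $i$ only through $C_i\cap P$, for which there are at most $(M+1)^d$ possibilities. The expected maximum of the absolute values is thus at most $(M+1)^{d/\rho}$ times the bound in \eqref{eq:moment}. Taking $\rho=2+d\ln(M+1)=O(\log k)$ and using Claim~\ref{cl:grid} again completes the proof.
\end{proof}

The while loop has at most $m$ iterations, and there are polynomially many boxes. Hence Algorithm~\ref{alg:round} runs in polynomial time in the model of Theorem~\ref{thm:signs}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
Apply Theorem~\ref{thm:round} to an optimal fractional committee $x$. Each $f_i$ is non-decreasing and $1$-Lipschitz, so $\E f_i(r_i(W))\ge f_i(r_i(x))-O(\log^{d-2}k)$. Now sum over the voters.
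\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We start from a matrix with $d-1$ criteria on which every rounding has large two-sided error. The next lemma is the determinant argument of \cite{MNT20}, followed by an $\ell_1$ version of the volume argument of \cite{LSV86}. We include the proof because we need the average error and not the maximum error.

\begin{lemma}\label{lem:det}
Let $d\ge3$ and $G\ge2$. There are $N\le G^{d-1}$, points $a_1,\dots,a_N,y_1,\dots,y_N\in[G]^{d-1}$ and a vector $x\in[0,1]^N$ such that the matrix $B[i][j]=\one[y_j\ge a_i]$ satisfies
\[
\sum_{i=1}^N\bigl|(B(z-x))_i\bigr|\ge\Delta N\quad\text{for all }z\in\{0,1\}^N,\qquad\text{where }\Delta=\Omega(\log^{d-2}G).
\]
\end{lemma}

\begin{proof}
Let $R=G^{d-1}$, and write $H_R$ for the $R$-th harmonic number. The $R\times R$ matrix $(\one[y\ge a])_{a,y}$ is the $(d-1)$-fold Kronecker power of the $G\times G$ triangular all-ones matrix. The $h$-th singular value of the latter is $1/(2\sin\frac{(2h-1)\pi}{4G+2})\ge G/(\pi h)$; see \cite{MNT20}. Hence the singular values $\sigma_1\ge\dots\ge\sigma_R$ of the power sum to at least $R(H_G/\pi)^{d-1}$. It follows that some $N\le R$ satisfies $N\sigma_N\ge R(H_G/\pi)^{d-1}/H_R$.

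By the Cauchy--Binet formula, the squares of the $N\times N$ minors sum to at least $\sigma_1^2\cdots\sigma_N^2\ge\sigma_N^{2N}$. There are at most $(eR/N)^{2N}$ such minors, so some $N\times N$ submatrix $B$ has
\[
\delta:=|\det B|^{1/N}\ge\frac{N\sigma_N}{eR}=\Omega(\log^{d-2}G).
\]
Put $\Delta=\delta/12$. For a fixed $z$, the vectors $x\in\R^N$ that violate the required inequality form a set of volume $(2\Delta N)^N/(N!\,\delta^N)\le(e/6)^N$. The $2^N$ such sets have total volume less than $1$, so they do not cover $[0,1]^N$.
\end{proof}

This lemma alone gives no integrality gap, since all the errors might favor the voters. We spend the last criterion on ruling this out.

\begin{lemma}\label{lem:core}
Let $d\ge3$ and $k_0\ge2^{d-1}$. For some $N$, there is a $d$-criteria election with $2N$ voters in which every candidate has exactly $N$ supporters, and a fractional committee $x$ of size $k_0$, such that every committee $W$ of size $k_0$ satisfies
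\begin{equation}\label{eq:core}
\sum_i\bigl(r_i(W)-r_i(x)\bigr)=0\qquad\text{and}\qquad\sum_i|r_i(W)-r_i(x)|\ge\Delta N,
\end{equation}
where $\Delta=\Omega(\log^{d-2}k_0)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:det} with $G=\lfloor k_0^{1/(d-1)}\rfloor$, so that $N\le k_0$. Let $n_j$ be the sum of column $j$ of $B$. Candidate $j\in[N]$ has grades $(y_j,N-n_j)$, and there are $k_0$ dummy candidates with grades $(0,\dots,0,N)$. The voters form two groups of size $N$. The $i$-th voter of $V_1$ has thresholds $(a_i,0)$, and the $i$-th voter of $V_2$ has thresholds $(0,\dots,0,i)$.

Candidate $j$ has $n_j$ supporters in $V_1$ and $N-n_j$ in $V_2$, while a dummy is supported by exactly $V_2$. Extend $x$ by spreading the mass $k_0-\sum_{j\le N}x_j$ evenly over the dummies. The total representation is $Nk_0$ under both $x$ and $W$, which gives the equality in \eqref{eq:core}. The inequality already holds for the voters of $V_1$, by Lemma~\ref{lem:det}.
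\end{proof}

To obtain a gap with common weights, we now bring all voters to almost the same representation. This needs no further criterion, because $V_1$ makes no use of the last criterion and $V_2$ makes no use of the first.

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
Let $k$ be large, $\tau=\lceil k/3\rceil$ and $k_0=k-2\tau$, so that $k/3-2\le k_0\le\tau$. Take the election constructed in Lemma~\ref{lem:core}, and let $\bar r_i=\lceil r_i(x)\rceil\le\tau$. Let $Z$ be larger than all grades and thresholds used so far. We make three changes.
\begin{itemize}
\item For each $\ell\in[\tau]$, add a \emph{padding candidate} of type 1 with grades $(Z,\dots,Z,-\ell)$ and one of type 2 with grades $(-\ell,Z,\dots,Z)$.
\item Lower the last threshold of each $i\in V_1$, and the first threshold of each $i\in V_2$, from $0$ to $\bar r_i-\tau$.
\item Add $N$ \emph{guard voters} of type 1 with thresholds $(Z,-\tau,\dots,-\tau)$, and $N$ of type 2 with thresholds $(-\tau,\dots,-\tau,Z)$.
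\end{itemize}
The original voters' approvals of the original candidates are unchanged. In addition, each voter $i\in V_h$ approves exactly $\tau-\bar r_i$ padding candidates, all of type $h$. A guard approves exactly the $\tau$ padding candidates of her type. There are $n=4N$ voters, and we use $\tau$-truncated approval voting.

Some optimal committee contains all padding candidates. Indeed, replacing an original candidate by a missing padding candidate loses at most $N$ and gains $N$ from the guards. Let $W$ consist of the $k_0$ original candidates in such a committee. We compare with the fractional committee that consists of $x$ and all padding candidates. The guards have the same score in both. An original voter has score $\tau-\bar r_i+r_i(x)$ in the fractional committee and $\tau-\bar r_i+\min(r_i(W),\bar r_i)$ in the integral one. Summing over $V_1\cup V_2$ and using \eqref{eq:core}, we obtain
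\[
\LP-\OPT\ \ge\ \sum_i\bigl(r_i(W)-\bar r_i\bigr)^+\ \ge\ \sum_i\bigl(r_i(W)-r_i(x)\bigr)^+-2N\ \ge\ \frac{\Delta N}{2}-2N.
\]
Thus $\gap_d(k)\ge\Delta/8-1/2=\Omega(\log^{d-2}k)$.
\end{proof}

\paragraph{Proportional Approval Voting.}
For well-represented voters, the PAV weights vary slowly, and the loss becomes quadratic in the rounding error.

\begin{corollary}\label{cor:pav}
Fix $d\ge3$ and consider PAV. If $A\in\crit d$ and the fractional committee $x$ satisfies $r_i(x)\ge k/4$ for all $i$, then
\[
f(x)-\OPT\le O\bigl(n\log^{2d-4}k\,/\,k^2\bigr).
\]
For all large $k$, there are such $A$ and $x$ that attain this bound up to a constant factor.
\end{corollary}

\begin{proof}
Let $H$ be the piecewise linear PAV score function. For $r\in(0,k]$, $\bar r=\lceil r\rceil$ and $u\in\{0,\dots,k\}$, write
\[
H(r)-H(u)=(r-u)/\bar r+b(u).
\]
Let $\eta$ be the distance from $u$ to $[\bar r-1,\bar r]$, so that $|u-r|-1\le\eta\le|u-r|$. Then $b(u)$ is a sum of $\eta$ terms $|\ell-\bar r|/(\ell\bar r)$, with numerators $1,\dots,\eta$ and with $\ell$ between $u$ and $\bar r$. Hence $\eta^2/(2k^2)\le b(u)\le H(k)$. Moreover, $b(u)\le2\eta^2/\bar r^2$ if $u\ge\bar r/2$.

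For the upper bound, apply Theorem~\ref{thm:round} and take $r=r_i(x')\ge k/4$ and $u=r_i(W)$. The linear term has mean zero. By (i) with $\rho=4$, the event $u<\bar r/2$ has probability $O(\log^{4d-8}k/k^4)$. With (i) for $\rho=2$, this gives $\E b(u)=O(\log^{2d-4}k/k^2)$. The bound follows since $f(x')\ge f(x)$.

For the lower bound, apply Lemma~\ref{lem:core} with $k_0=\lfloor k/2\rfloor$. Add $k-k_0$ candidates whose grades exceed all thresholds, and give them value $1$ in $x$. Some optimal committee $W$ contains all of them. Replace each voter $i$ by $\bar r_i=\lceil r_i(x)\rceil\in[k/2,k]$ copies, so that $n\le2Nk$. In $f(x)-f(W)$, the linear terms now sum to zero by \eqref{eq:core}. The average of $\eta$ over the $2N$ original voters is at least $\Delta/2-1$. By convexity, the remaining terms sum to at least $Nk(\Delta/2-1)^2/(2k^2)\ge n(\Delta/2-1)^2/(4k^2)$ for large $k$.
\end{proof}

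\section{Thiele Rules are Hard but Approximable with Three Criteria}\label{sec:three}

With two criteria, an antichain can be laid out on a path. With three, it can be laid out on a planar graph. Both results of this section rest on the following theorem of Schnyder.

\begin{theorem}[\cite{Sch89,Sch90}]\label{thm:schnyder}
A graph is planar if and only if its vertices have three linear orders such that (a)~no vertex is above another in all three, and (b)~for every edge, every other vertex is below both endpoints in some order. For a planar graph, such orders can be computed in polynomial time.
\end{theorem}

For hardness, we combine it with a reduction from independent set in the style of \cite{Aziz15}.

\begin{theorem}\label{thm:hard}
For every fixed non-constant sequence $w_1\ge w_2\ge\dots\ge0$ of common weights, finding an optimal committee is NP-hard on $\crit3$, even if the grades and thresholds are given.
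\end{theorem}

\begin{proof}
It is NP-complete to decide whether a planar graph has an independent set of size $s$ \cite{GJS76}. Let the vertices be the candidates, graded by their positions in the orders of Theorem~\ref{thm:schnyder}. By (a) and (b), each single vertex and each edge is an intersection of three top segments. Create one voter for each edge. Then add voters who approve single vertices until all vertices have the same number $D$ of supporters.

Choose $\ell$ with $w_\ell>w_{\ell+1}$. Add $\ell-1$ candidates at the top of all three orders, and let $k=s+\ell-1$. Everyone approves these candidates, so some optimal committee contains them. If its other $s$ members span $\mu$ edges, its score is
\[
n(w_1+\dots+w_{\ell-1})+sDw_\ell-\mu(w_\ell-w_{\ell+1}).
\]
Hence the optimal score reveals whether $\mu=0$ is possible.
\end{proof}

We say that an election has \emph{planar supports} if, for every candidate set $P$, there is a planar graph on $P$ in which every nonempty set $C_i\cap P$ induces a connected subgraph.

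\begin{lemma}\label{lem:support}
Every election with $A\in\crit3$ has planar supports.
\end{lemma}

\begin{proof}
Let $P^*$ be the antichain of those members of $P$ that are outranked by no member of $P$. For distinct $j,j'\in P^*$, let $U(j,j')$ be the set of members of $P^*$ that are not below both $j$ and $j'$ in any order. A ballot that contains $j$ and $j'$ contains $U(j,j')$. Join $j$ and $j'$ if $U(j,j')=\{j,j'\}$. By Theorem~\ref{thm:schnyder}, this graph is planar.

We show by induction on $|U(j,j')|$ that $j$ and $j'$ are connected within $U(j,j')$. If they are not adjacent, take a third candidate $h\in U(j,j')$. Then $U(j,h)\subseteq U(j,j')$. In some order, $j'$ is below $j$. In that order, $j'$ is the lowest member of $U(j,j')$, so $j'\notin U(j,h)$. Symmetrically, $U(h,j')$ is a subset of $U(j,j')$ that misses $j$. By induction, both $j$ and $j'$ are connected to $h$.

Finally, attach each candidate of $P\setminus P^*$ as a leaf to a member of $P^*$ that outranks it. A ballot containing the leaf also contains its neighbor.
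\end{proof}

In a \emph{two-dimensional Euclidean} election \cite{GBSF21}, voters and candidates are disks in the plane, and approval means intersection. These elections also have planar supports: Raman and Ray \cite{RR20} proved that the intersection hypergraph of any two families of non-piercing regions, such as disks, has a planar support. The next theorem therefore applies to both domains.

\begin{theorem}\label{thm:ptas}
For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that finds a committee of score at least $(1-\varepsilon)\OPT$ in any election with planar supports. Its input consists only of $A$, $k$, and personalized rational weights that are non-negative and non-increasing.
\end{theorem}

The planar graph controls voters who value only few representatives. Voters who value very many are hardly affected by a small swap, so a smoothed version of their score is almost linear. We choose the scale so that the intermediate range is negligible.

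\begin{proof}
We may assume that $1/\varepsilon\ge4$ is an integer, and it suffices to achieve the ratio $1-9\varepsilon$. If $k\le1/\varepsilon$, we try all committees. Otherwise, the algorithm has three steps.

\smallskip\noindent\textbf{Step 1: greedy selection.}
Build a set $W_1$ of $\lceil\varepsilon k\rceil\le2\varepsilon k$ candidates by repeatedly adding one with the largest marginal score. The function $f'(X)=f(W_1\cup X)-f(W_1)$ is a Thiele score on the remaining candidates, with shifted weights $w'$. Let $\OPT'\le\OPT$ be its maximum over sets of size $k'=k-|W_1|$. Since $f$ is monotone and submodular, some $k'$ members of an optimal committee have score at least $(k'/k)\OPT$, and the greedy marginals are non-increasing. Hence
\begin{equation}\label{eq:greedy}
f(W_1)+\OPT'\ge(1-2\varepsilon)\OPT,\qquad f'(\{j\})\le\frac{\OPT}{\varepsilon k}\quad\text{for all }j\notin W_1.
\end{equation}

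\smallskip\noindent\textbf{Step 2: smoothing.}
For $\ell\in[k']$, let $c_{i\ell}={w'}^i_\ell-{w'}^i_{\ell+1}\ge0$, where ${w'}^i_{k'+1}=0$. Then $f'(X)=\sum_{i,\ell}c_{i\ell}\min(r_i(X),\ell)$ whenever $|X|\le k'$. Define
\[
\psi_\ell(u)=\frac1{\varepsilon\ell}\int_\ell^{(1+\varepsilon)\ell}\min(u,v)\,dv,\qquad g(X)=\sum_{i,\ell}c_{i\ell}\,\psi_\ell(r_i(X)).
\]
The function $\psi_\ell$ is concave. Its derivative equals $1$ up to $\ell$, falls linearly to $0$ at $(1+\varepsilon)\ell$, and then remains $0$. Moreover, $f'\le g\le(1+\varepsilon)f'$. We refer to each pair $(i,\ell)$ as a \emph{term}.

\smallskip\noindent\textbf{Step 3: local search.}
By the planar separator theorem \cite{LT80}, there is an absolute integer constant $\gamma$ such that every planar graph with at most $2k$ vertices can be broken into components of size at most $s$ by deleting at most $\gamma k/\sqrt s$ vertices. Starting from $T_1=1$, define the constants
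\[
s_h=(\gamma T_h/\varepsilon^2)^2,\qquad b_h=2s_h^2,\qquad T_{h+1}=8b_h/\varepsilon^2\qquad(h=1,\dots,1/\varepsilon).
\]
Start with a set $W'$ of $k'$ remaining candidates that includes a maximizer of $g(\{j\})$. As long as exchanging at most $b_{1/\varepsilon}$ members raises $g(W')$ by a factor greater than $1+\varepsilon/k$, make such an exchange. Then return $W_1\cup W'$. By subadditivity, the initial value is at least a $1/k$ fraction of the maximum. There are thus $O(k\log k/\varepsilon)$ exchanges, and the running time is polynomial.

\smallskip
For the analysis, let $O$ maximize $g$ among sets of $k'$ remaining candidates. Choose $h$ such that the terms with $T_h<\ell\le T_{h+1}$ contribute at most $\varepsilon g(O)$ to $g(O)$. Write $T=T_h$, $s=s_h$ and $b=b_h$. Take a planar support on the symmetric difference $P=W'\triangle O$, and delete a set $S$ of at most $\varepsilon^2k/T$ vertices so that all components have size at most $s$.

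\begin{claim}\label{cl:groups}
The set $P$ can be partitioned into at most $k$ groups of size at most $b$, each containing equally many members of $W'$ and of $O$, such that no component is split.
\end{claim}

\begin{proof}[Proof of Claim]
Call the components and the single vertices of $S$ \emph{pieces}. The imbalance $|X\cap O|-|X\cap W'|$ of a piece $X$ lies in $[-s,s]$, and the imbalances sum to zero. Order the pieces by taking one of non-negative imbalance when the running sum is at most zero, and one of negative imbalance otherwise. All running sums lie in $(-s,s]$. If there are more than $2s$ pieces, then two of the first $2s+1$ running sums coincide. In any case, some nonempty set of at most $2s$ pieces has imbalance zero. Make it a group and repeat. Each group contains a member of $W'$, so there are at most $k$ groups.
\end{proof}

For each group $X$, the set $W'\triangle X$ is an available exchange. Hence $\sum_X(g(W'\triangle X)-g(W'))\le\varepsilon g(W')$. Fix a term $(i,\ell)$, and write $\psi=\psi_\ell$, $a=r_i(W')$, $o=r_i(O)$ and $\delta_X=r_i(W'\triangle X)-a$. Then $|\delta_X|\le b$, $\sum_X\delta_X=o-a$ and $\sum_X\delta_X^-\le a$. Define the \emph{error} of the term as
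\[
E_{i\ell}=\psi(o)-\psi(a)-\sum_X\bigl(\psi(a+\delta_X)-\psi(a)\bigr).
\]
With this notation,
\begin{equation}\label{eq:local}
g(O)-g(W')\le\varepsilon g(W')+\sum_{i,\ell}c_{i\ell}E_{i\ell}.
\end{equation}

\begin{claim}\label{cl:error}
We have $\sum_{i,\ell}c_{i\ell}E_{i\ell}\le2\varepsilon\OPT+\varepsilon g(O)+\varepsilon g(W')$.
\end{claim}

\begin{proof}[Proof of Claim]
Every term satisfies $E_{i\ell}\le\psi(o)$. This is clear if $a=0$. Otherwise, monotonicity and concavity give $\psi(a+\delta_X)-\psi(a)\ge-\delta_X^-\psi(a)/a$, and we sum over $X$. We now distinguish three ranges of $\ell$.

\smallskip\noindent\textbf{Case 1.} $\ell\le T$. If $C_i\cap S=\emptyset$, then $C_i\cap P$ lies within one component. At most one $\delta_X$ is then nonzero, so $E_{i\ell}=0$. Otherwise, $E_{i\ell}\le\psi(o)\le2T$. By \eqref{eq:greedy}, the terms of the latter kind have total coefficient at most $\sum_{j\in S}f'(\{j\})\le\varepsilon\OPT/T$. This case contributes at most $2\varepsilon\OPT$.

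\smallskip\noindent\textbf{Case 2.} $T<\ell\le T_{h+1}$. Since $E_{i\ell}\le\psi(o)$, this case contributes at most $\varepsilon g(O)$ by the choice of $h$.

\smallskip\noindent\textbf{Case 3.} $\ell>8b/\varepsilon^2$. Let $\alpha=\psi'(a+b)$ and $\beta=\psi'(a-b)$. Concavity gives
\[
\psi(a+\delta_X)-\psi(a)\ge\alpha\delta_X-(\beta-\alpha)\delta_X^-,\qquad\psi(o)-\psi(a)\le\beta b+\alpha(o-a-b).
\]
Therefore $E_{i\ell}\le(\beta-\alpha)(a+b)$. This bound is zero unless $\ell-b<a<(1+\varepsilon)\ell+b$. In that range, $a+b\le2\ell$ and $\psi(a)\ge\ell/2$. Since $\beta-\alpha\le2b/(\varepsilon\ell)$, we get $E_{i\ell}\le4b/\varepsilon\le\varepsilon\ell/2\le\varepsilon\psi(a)$. This case contributes at most $\varepsilon g(W')$.
\end{proof}

Since $g(W')\le g(O)\le(1+\varepsilon)\OPT$, inequality \eqref{eq:local} and Claim~\ref{cl:error} give $g(W')\ge g(O)-6\varepsilon\OPT$. Hence $f'(W')\ge g(W')-\varepsilon\OPT\ge\OPT'-7\varepsilon\OPT$. By \eqref{eq:greedy}, we conclude that $f(W_1\cup W')\ge(1-9\varepsilon)\OPT$.
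\end{proof}

Unless $\mathrm{P}=\mathrm{NP}$, there is no such scheme for four criteria. Indeed, whether a rectangle contains a point is decided by four threshold tests, and maximum coverage by axis-parallel rectangles is APX-hard \cite{BKL12,BCM26}.

\section{Discussion}

The exactness of the standard LP on the LC domain is the first case of a general phenomenon: domination removes one criterion, and no more than one. For fixed $d\ge3$ and weights in $[0,1]$, this places the worst-case integrality gap at $\Theta(\log^{d-2}k)$ per voter. With three criteria, exact computation is NP-hard, but all Thiele rules can still be approximated arbitrarily well.

Three questions remain open. First, our bounds are tight for the average voter but not for the worst-off voter. Lemma~\ref{lem:core} forces some voter to lose $\Omega(\log^{d-2}k)$ representatives, whereas Theorem~\ref{thm:round} guarantees a committee in which nobody loses more than $O(\log^{d-3/2}k)$. Second, Algorithm~\ref{alg:round} needs the grades, and recognizing $\crit3$ is NP-complete \cite{Yan82}. It would be useful to obtain the same guarantee from the ballots alone. Finally, the exponent in the running time of our PTAS is doubly exponential in $1/\varepsilon$, and we do not know whether it can be made independent of $\varepsilon$ for three criteria.

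\end{document}
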